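# Exact random rates for functional ANOVA models under sequential design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with independent standard normal errors, where the design points may be chosen sequentially and repeated. Suppose the regression function lies in a known ball of a functional ANOVA model with effective dimension $D$ and smoothness $m>D/2$. We determine the smallest squared radius that an honest $L_2$ confidence ball of level $1-\alpha$ can have, with probability tending to one, at an interior point of the model. It is asymptotic to $D\log(1/\alpha)\log n/(\sqrt{2\pi e}\,mn)$. No design fixed in advance, randomized or not, attains this rate. For $L_p$ loss, $1\le p<\infty$, we obtain the optimal power of $n$. In a one-way layout with $K\to\infty$ treatments, we find the exact worst-case cost, relative to Chernoff's two-point bound, of testing zero against an arbitrary subset of $[-1,1]^K$.

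## 1. Introduction

Hoffmann and Lepski [12] (HL below) proposed that an estimator be reported together with an observable measure of its accuracy, called a random normalizing factor (RNF). Suppose that the full model has $d$ variables and smoothness $m$, while the true function depends on only $s$ variables. In white noise the RNF cannot be of smaller order than $n^{-2m/(4m+d)}$. It therefore misses the rate $n^{-m/(2m+s)}$ of the submodel when $s<d/2$. Brown and Lin [4] asked for an explanation of this threshold. They observed that it persists in partial derivative ANOVA (PD-ANOVA) models and disappears in tensor product space ANOVA (TPS-ANOVA) models, whose effective dimension is one.

The threshold can be read from a one-way layout. When $n$ observations are spread evenly over $K$ cells, the chi-square statistic resolves a mean square $\delta\asymp\sqrt K/n$. Smoothness permits $K\asymp\delta^{-d/(2m)}$ cells, and the square root turns $d$ into $d/2$. This calculation depends on the allocation, which in an ANOVA experiment is usually ours to choose. We therefore ask how small an error can be certified by *any* design, and how the answer depends on the effective dimension.

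For standard normal errors we answer this exactly. The factor $\sqrt K$ is replaced by $b\log K$, where
$$
b=E(Z^2-1)_+=2\varphi(1)=\sqrt{2/(\pi e)}. \tag{1}
$$
Here and below $Z$ is standard normal with density $\varphi$. If the smoothness exceeds half the effective dimension, that dimension leaves the exponent of the squared radius and becomes a linear factor. An optimal design draws a site at random and, after a short screening step, replicates there for as long as the squared standardized mean residual exceeds one.

For white noise and the usual regression designs, the limits on adaptive confidence balls are established in Li [15], Baraud [2], Cai and Low [6] and Robins and van der Vaart [18]; see also [1, 5]. From [18] we take the plan of estimating the loss of a pilot estimator on fresh data. Sequential design does not improve estimation rates over Hölder classes [8].

The closest earlier results concern adaptive sensing. Castro [7] showed that sequential sampling of random coordinates nearly attains the two-point bound of Chernoff [9] when the sparsity is known. Jamieson, Haas and Recht [13], Saad, Verzelen and Carpentier [19] and Graf, Thuot and Verzelen [11] handle unknown sparsity in related problems by doubling and elimination schemes. The upper and lower bounds of [11, 19], stated in terms of the Euclidean norm, differ by several logarithms. Thus it is known that resampling can remove powers of $K$. We show that exactly one logarithm remains, find its constant, and use the optimal rule to measure a nonzero loss.

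Our tools also have precedents. The link between square-root boundaries and Hermite functions is due to Breiman [3] and Shepp [20]. Piecewise-defined supermartingales like the one in Section 4 appear in Davis [10]. Lee and Valiant [14] use stopped random walks to estimate a mixing proportion among coins.

## 2. Rates of convergence

We observe
$$
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
where the $\xi_i$ are independent $N(0,1)$. A *design* chooses $X_i$ as a measurable function of the earlier observations and of an independent randomization. It is *nonsequential* if it uses the randomization only. The randomization is counted as part of the data, and all probabilities include it.

**2.1. Functional ANOVA models.** Let $e_{\mathbf k}$, $\mathbf k\in\{0,1,\dots\}^d$, be the orthonormal tensor product cosine basis on $[0,1]^d$. A model is specified by a family of nonempty subsets of $\{1,\dots,d\}$, its generators. Let $I$ be the set of $\mathbf k$ whose support lies in some generator, and put
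$$
\Sigma=\Big\{f=\sum_{\mathbf k\in I}\theta_{\mathbf k}e_{\mathbf k}:\ \|f\|_\Sigma^2=\sum_{\mathbf k\in I} w_{\mathbf k}^{2m}\theta_{\mathbf k}^2\le L^2\Big\}.
$$
In the PD-ANOVA model (compare Stone [21]), $w_{\mathbf k}=(1+|\mathbf k|^2)^{1/2}$ and the effective dimension $D$ is the size of the largest generator. In the TPS-ANOVA model (Lin [16]), $w_{\mathbf k}=\prod_i(1+k_i)$ and $D=1$. Throughout, $\Sigma$ is fixed and known, and $m>D/2$. Write
$$
\gamma=\frac D{2m},\qquad \tau_n=\frac{b\gamma\log n}{n}=\frac{D}{m\sqrt{2\pi e}}\,\frac{\log n}{n}.
$$
A *procedure* consists, for each $n$, of a design, a center $\hat f$ and a radius $\rho$. It is *honest* in $L_p$ if
$$
\liminf_{n\to\infty}\ \inf_{f\in\Sigma}P_f(\|\hat f-f\|_p\le\rho)\ge1-\alpha .
$$

**Theorem 1.** *Let $m>D/2$, $p=2$, $0<\alpha<1$, and let $f_0\in\Sigma$ satisfy $\|f_0\|_\Sigma<L$.*

*(a) For every $\lambda>0$,*
$$
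\sup\ \limsup_{n\to\infty}P_{f_0}(\rho^2\le\lambda\tau_n)=\min(1,\alpha e^{\lambda}),
$$
*where the supremum is over all honest procedures. If $\lambda>\log(1/\alpha)$, the probability tends to one for some honest procedure. A single procedure achieves this at every $f_0\in\Sigma$ with finitely many nonzero coefficients.*

*(b) If an honest procedure has a nonsequential design and $P_{f_0}(\rho^2\le\lambda\log^2n/n)\to1$, then $\lambda\ge\gamma^2\log(1/\alpha)$.*

The next theorem shows that a radius can follow the actual error of any estimator, down to the smallest possible power of $n$. Put $\gamma_p=\gamma(1/2-1/p)_+$.

**Theorem 2.** *Let $m>D/2$, $1\le p<\infty$, $0<\alpha<1/2$ and $0<\eta<1$.*

*(a) Let $g_1,\dots,g_r$, with $r$ fixed, be any estimators computed from the first $\lfloor n/2\rfloor$ observations. The other observations can be designed to give a procedure that is honest in $L_p$ and satisfies*
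$$
\limsup_n\ \sup_{f\in\Sigma}E_f\big(\|\hat f-f\|_p/\rho\big)^q<\infty\quad\text{for every }q>0, \tag{2}
$$
$$
\liminf_n\ \inf_{f\in\Sigma}P_f\Big(\rho\le(1+\eta)\min_j\|g_j-f\|_p+n^{-1/2+\gamma_p+\eta}\Big)\ge1-\eta .
$$

*(b) If $\|f_0\|_\Sigma<L$, there is $c>0$ such that every procedure honest in $L_p$ has*
$$
\liminf_nP_{f_0}(\rho\ge cn^{-1/2+\gamma_p})\ge1/2-\alpha.
$$

Condition (2) is the moment condition that HL impose on an RNF. Take $p=2$ and $\eta$ small, and let the $g_j$ be the usual projection estimators for the ANOVA submodels of a PD-ANOVA model. On each submodel of order $s\ge1$, the radius is then $O(n^{-m/(2m+s)})$ with any prescribed probability less than one. No condition $s>d/2$ is needed.

**2.2. The one-way layout.** Now let the design space be $\{1,\dots,K\}$, with means $a=(a_1,\dots,a_K)$. For a nonempty set $A\subset[-1,1]^K$, let $n(A)$ be the least $n$ for which some design allows a test of $a=0$ against $a\in A$ with type I error at most $\beta$ and type II error at most $\alpha$. Chernoff's measure of separation is
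$$
\delta(A)=\max_\mu\ \inf_{a\in A}\ \sum_j\mu_ja_j^2,
$$
where $\mu$ ranges over probability vectors. Taking for $\mu$ the expected allocation under the null gives the classical bound
$$
\delta(A)\,n(A)\ge2\,\mathrm{KL}\big(\mathrm{Bernoulli}(1-\beta),\mathrm{Bernoulli}(\alpha)\big).
$$
This bound compares the null with one alternative at a time. The following theorem gives the largest amount by which it can fail.

**Theorem 3.** *Fix $0<\beta<1$. Let $\alpha=\alpha_K$ satisfy $\limsup\alpha_K<1-\beta$ and $\log(1/\alpha_K)=K^{o(1)}$. As $K\to\infty$,*
$$
\sup_{A\subset[-1,1]^K,\ \delta(A)>0}\delta(A)\,n(A)\ \sim\ \sqrt{\frac2{\pi e}}\ \log\frac{1-\beta}{\alpha}\ \log K .
$$
*The supremum is asymptotically attained by $A=\{a\in[-1,1]^K:K^{-1}\sum a_j^2\ge\delta\}$, for any $0<\delta\le1/K$.*

## 3. Upper bounds

**3.1. A single site.** Fix $p\ge1$. Let $\psi$ be the Hermite function of order $p$, that is, the solution of
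$$
\psi''-y\psi'+p\psi=0
$$
with $\psi(y)\sim y^p$ and $\psi'(y)\sim py^{p-1}$ as $y\to\infty$. It has a largest zero $z$, and $z\ge0$ ([17], Chapter 12). It increases on $[z,\infty)$, since $\varphi(y)\psi'(y)=p\int_y^\infty\psi\varphi$. Put
$$
\psi_+(y)=\psi(|y|)\,1\{|y|>z\},\qquad b_p=E\psi_+(Z)\cdot\sup_v\cosh(zv)e^{-v^2/2}.
$$
For $p=2$ we have $\psi(y)=y^2-1$, $z=1$ and $b_2=b$.

Under $P_a$, let $S_t$ be Brownian motion with drift $a$, and let
$$
T=\inf\{t\ge1:|S_t|\le z\sqrt t\}.
$$
Our design rests on the fact that $\psi_+(S_1)1\{T=\infty\}$ is a nonnegative unbiased estimator of $|a|^p$.

**Lemma 1.** *There is $C=C(p)$ such that, for all real $a$ and all $t\ge1$,*
$$
E_a[\psi_+(S_1);\,T=\infty]=|a|^p, \tag{3}
$$
$$
E_a[\psi_+(S_1);\,t<T<\infty]\le b_pt^{-p/2}, \tag{4}
$$
$$
E_a[\psi_+(S_1)(|S_1|-z)^2;\,T=\infty]\le|a|^p(a^2+C). \tag{5}
$$

*Proof.* By time inversion, $\bar S_u=uS_{1/u}$ is a driftless Brownian motion started at $a$. The event $T>t$ says that $(u,\bar S_u)$ stays in the region $|x|>z\sqrt u$ for $1/t\le u\le1$.

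Let $\mathcal A=\partial_u+\frac12\partial_x^2$ and $H(u,x)=u^{p/2}\psi_+(x/\sqrt u)$. Then $\mathcal AH=0$ in the region, $H=0$ outside it, and $H$ is continuous with polynomial growth. Optional stopping at the first exit after time $1/t$ gives
$$
E_a[\psi_+(S_1);\,T>t]=EH(1/t,\bar S_{1/t})=t^{-p/2}E\psi_+(Z+a\sqrt t). \tag{6}
$$
Letting $t\to\infty$ proves (3).

The left side of (4) is even in $a$. By the likelihood ratio identity at time $T$, it equals
$$
E_0\big[\psi_+(S_1)\cosh(az\sqrt T)e^{-a^2T/2};\ t<T<\infty\big].
$$
Thus (4) follows from (6) with $a=0$.

For (5), let $G=(|x|-z\sqrt u)^2$ and $y=|x|/\sqrt u$. In the region, $\mathcal AG\le1$, and therefore
$$
\mathcal A(HG)=H\,\mathcal AG+H_xG_x\le H\Big(1+\frac{2(y-z)\psi'(y)}{\psi(y)}\Big)\le CH .
$$
The fraction is bounded because it has finite limits at $z$ and at infinity. Itô's formula and the martingale property of the stopped $H$ now give
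$$
E_a[\psi_+(S_1)(|S_1|-z)^2;\,T>t]\le E(HG+CH)(1/t,\bar S_{1/t}).
$$
Let $t\to\infty$. ∎

Given a small $\varepsilon>0$ and a horizon $M>1$, a *trial* proceeds as follows. Observe $S$ up to time 1. With probability $\min\{1,\varepsilon\psi_+(S_1)\}$, continue until time $\min(T,M)$; otherwise stop. The trial *succeeds* if it is continued and $T>M$, and it *fails* otherwise. Let $q(a)$ be the probability of success.

**Lemma 2.** *There is $\kappa(\varepsilon)$, depending only on $p$ and $\varepsilon$ and tending to one as $\varepsilon\to0$, such that*
$$
\varepsilon\kappa(\varepsilon)\min(|a|,1)^p\le q(a)\le\varepsilon(|a|^p+b_pM^{-p/2}), \tag{7}
$$
$$
P_a(\text{the trial fails and lasts longer than }t)\le\varepsilon b_pt^{-p/2},\qquad t\ge1. \tag{8}
$$

*Proof.* The two upper bounds follow from (3) and (4). For the lower bound we may take $a>0$. Then
$$
q(a)\ge E\big[\min\{1,\varepsilon\psi_+(\bar S_1)\};\ \bar S_u>z\sqrt u\text{ for all }u\le1\big].
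$$
The right side is nondecreasing in the starting point $a$, so it suffices to treat $a\le1$. Define $y_\varepsilon>z$ by $\varepsilon\psi(y_\varepsilon)=1$. By (3), (5) and Markov's inequality, the right side is at least
$$
\varepsilon E_a[\psi_+(S_1);\,|S_1|\le y_\varepsilon,\ T=\infty]\ge\varepsilon a^p\Big(1-\frac{1+C}{(y_\varepsilon-z)^2}\Big).
$$
Finally, $y_\varepsilon\to\infty$ as $\varepsilon\to0$. ∎

**3.2. Measuring a loss.** In this subsection the design space is any probability space $(\mathcal X,\mu)$, and norms are those of $L_p(\mu)$. No smoothness is assumed. For $0<B\le1$, put $\nu=nB^2$ and
$$
r_p=\begin{cases}n^{-1/2},&p<2,\\ n^{-1/2}(\log\nu)^{1/2},&p=2,\\ n^{-1/2}\nu^{1/2-1/p},&p>2.\end{cases}
$$

**Proposition 1.** *Given $1\le p<\infty$ and $\alpha,\eta\in(0,1)$, there are constants $C$ and $\nu_0$ with the following property. If $\nu\ge\nu_0$, then for any function $g$ there are a design and a statistic $\rho$ such that, whenever $h=f-g$ satisfies $\sup|h|\le B$:*

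*(i) $P_f(\|h\|_p>y\rho)\le\alpha^{y^p}$ for all $y\ge1$;*

*(ii) $P_f(\rho\le(1+\eta)\|h\|_p+Cr_p)\ge1-\eta$;*

*(iii) if $p=2$, then*
$$
P_f\Big(\rho^2>(1+\eta)\,b\log(1/\alpha)\frac{\log\nu}n\Big)\le\frac{C(1+n\|h\|_2^2)}{\log\nu}.
$$

*Proof.* At a site $x$, join the partial sums of the residuals $Y-g(x)$ by independent Brownian bridges. Measure time in units of $B^{-2}$ observations and multiply the path by $B$. The result is Brownian motion with drift $a=h(x)/B$, so a trial can be carried out exactly. In these units the budget is $\nu$, and a trial of duration $t$ costs at most $t+1$.

Fix a small $\varepsilon$ and put
$$
x_0=\log\frac1{(1-\varepsilon)\alpha},\qquad x_1=\log\frac1{\varepsilon\alpha},\qquad M=\frac{\nu}{4+4x_1/\varepsilon^2}.
$$
Run trials at independent sites drawn from $\mu$ until the budget is exhausted. We regard them as the beginning of an infinite i.i.d. sequence with success probability $\pi=\int q(h/B)\,d\mu$. A trial costs at most $2M$. By (8), its expected cost on the event of failure is at most
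$$
c=2+\varepsilon b_p\int_1^Mt^{-p/2}\,dt .
$$

Let $N$ be the number of completed trials and $J$ the number of successes among them. Let $N_0$ be the number of completed trials before the first success, with $N_0=N$ if $J=0$. With $1/0=\infty$, define
$$
\bar\pi=\min\Big\{\frac{x_0}{N_0},\ \frac{\varepsilon J+x_1}{(1-e^{-\varepsilon})N}\Big\},\qquad
\rho=B\min\Big\{1,\frac{\bar\pi}{\varepsilon\kappa(\varepsilon)}\Big\}^{1/p}.
$$
If $J_i$ counts the successes among the first $i$ trials, then $\exp\{sJ_i-(e^s-1)i\pi\}$ is a supermartingale for each real $s$. The maximal inequality with $s=\mp\varepsilon$ gives, for $x>0$,
$$
P\big((1-e^{-\varepsilon})N\pi>\varepsilon J+x\big)\le e^{-x},\qquad
P\big(\varepsilon J>(e^{\varepsilon}-1)N\pi+x\big)\le e^{-x}. \tag{9}
$$
Also $P(N_0\pi>x)\le e^{-x}$.

(i) By (7), $\|h\|_p>y\rho$ implies $\pi>y^p\bar\pi$. The probability of this is at most $e^{-y^px_0}+e^{-y^px_1}\le\alpha^{y^p}$.

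(ii) Let $N'=\lfloor\varepsilon\nu/(2c)\rfloor$, and note that $\nu/c\to\infty$ as $\nu\to\infty$. By (9) and Markov's inequality, with probability at least $1-2\varepsilon$ we have
$$
\varepsilon J\le(e^\varepsilon-1)N\pi+x_1,
$$
and the failures among the first $N'$ trials cost at most $\nu/2$. We work on this event.

If $N\ge N'$, then $\bar\pi\le e^\varepsilon\pi+Cc/\nu$. If $N<N'$, the successes among the first $N+1$ trials cost more than $\nu/2$. In that case $2M(J+1)>\nu/2$, so $x_1<\varepsilon^2J$ and $\bar\pi\le e^\varepsilon\pi(1+\varepsilon)/(1-\varepsilon)$. In both cases (7) yields
$$
\rho^p\le\frac{e^\varepsilon(1+\varepsilon)}{(1-\varepsilon)\kappa(\varepsilon)}\|h\|_p^p+CB^p\big(\nu^{-p/2}+c/\nu\big).
$$
The last term is $O(r_p^p)$ in each of the three ranges of $p$. Taking $\varepsilon$ small proves (ii).

(iii) Here $c\sim\varepsilon b\log\nu$. Put $N_*=\lfloor(1-\varepsilon)\nu/c\rfloor$. By (7), the chance of a success among the first $N_*$ trials is at most $C(1+n\|h\|_2^2)/\log\nu$. The total cost of the failures among them has mean at most $(1-\varepsilon)\nu$. By (8), its variance is $O(N_*M)=O(\nu^2/\log\nu)$. Chebyshev's inequality gives
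$$
P(N_0<N_*)\le C(1+n\|h\|_2^2)/\log\nu. \tag{10}
$$
On the complementary event, $\rho^2\le B^2x_0/(\varepsilon\kappa(\varepsilon)N_*)$. This is the required bound when $\varepsilon$ is small and $\nu_0$ is large. ∎

**3.3. Application to the models.** The effective dimension enters through the size of $B$.

**Lemma 3.** *Let $0<\zeta<(1-\gamma)/2$ and $B=n^{-(1-\gamma)/2+\zeta}$. From $n_0=n^{1-o(1)}$ observations at independent uniform points one can construct a uniformly bounded $\tilde f$ such that $\sup_\Sigma P_f(\|\tilde f-f\|_\infty>B/2)$ tends to zero faster than any power of $n$.*

*Proof.* In both models, $\#\{\mathbf k\in I:w_{\mathbf k}\le w\}\le w^{D+o(1)}$. Hence, for $f\in\Sigma$, the Cauchy–Schwarz inequality gives
$$
\sum_{w_{\mathbf k}>w}|\theta_{\mathbf k}|\le w^{D/2-m+o(1)}.
$$
In particular $\Sigma$ is uniformly bounded.

Let $\Pi(x,y)=\sum e_{\mathbf k}(x)e_{\mathbf k}(y)$, summed over $\mathbf k\in I$ with $w_{\mathbf k}\le n^{1/(2m)}$. Put $\tilde f(x)=n_0^{-1}\sum_iY_i\Pi(x,X_i)$. Its bias is $o(B)$ uniformly. Both $|\Pi(x,y)|$ and $\int\Pi(x,y)^2dy$ are at most $n^{\gamma+o(1)}$. Bernstein's inequality gives, for each $x$,
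$$
P\big(|\tilde f(x)-E\tilde f(x)|>B/8\big)\le2\exp(-n^{2\zeta-o(1)}).
$$
The supremum norm of the cosine polynomial $\tilde f-E\tilde f$ is at most twice its largest absolute value on a grid with polynomially many points. Apply a union bound, and truncate $\tilde f$ at the uniform bound of $\Sigma$. ∎

For any estimator $g$, let $g^*$ be $g$ clipped pointwise to $[\tilde f-B/2,\tilde f+B/2]$. When $\|\tilde f-f\|_\infty\le B/2$,
$$
|g^*-f|\le\min(|g-f|,B). \tag{11}
$$
We apply Proposition 1 to $g^*$ on fresh observations, conditionally on the past, with $\mu$ equal to Lebesgue measure.

*Attainability in Theorem 1(a).* Take $n_0=\lceil n(\log n)^{-1/4}\rceil$. For a given $f_0$ take $g=f_0$. To treat all finite expansions at once, let $g$ instead be the projection estimator on the first $\lceil(\log n)^{1/4}\rceil$ indices of $I$, computed from the same $n_0$ observations. In either case $nE_{f_0}\|g-f_0\|_2^2=o(\log n)$.

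Use the other $n-n_0$ observations in Proposition 1, with center $g^*$. Part (i) gives honesty. Since $\log\nu\sim(\gamma+2\zeta)\log n$, part (iii) gives $P_{f_0}(\rho^2\le\lambda\tau_n)\to1$ whenever $\lambda>\log(1/\alpha)$, provided $\eta$ and $\zeta$ are small.

If $\lambda\le\log(1/\alpha)$, choose $\alpha'\in(e^{-\lambda},1)$. With probability $\alpha/\alpha'$ use the procedure above with $\alpha'$ in place of $\alpha$. Otherwise report a ball containing $\Sigma$. This procedure is honest, and $\alpha/\alpha'$ can be made arbitrarily close to $\alpha e^\lambda$. ∎

*Proof of Theorem 2(a).* Use $\lfloor n/4\rfloor$ observations in Lemma 3, with $\zeta$ small. Apply Proposition 1 to each $g_j^*$ with $\lfloor n/(4r)\rfloor$ observations and with $\alpha/r$ in place of $\alpha$. Report the ball with the smallest radius.

Honesty follows from (i) and a union bound. The size bound follows from (ii) and (11). On the event of (11), part (i) bounds every moment of $\|\hat f-f\|_p/\rho$. Off that event the ratio is at most a fixed power of $n$, because $\hat f$ is bounded and $N_0,N\le n$. Lemma 3 now gives (2). ∎

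*Upper bound in Theorem 3.* Write $\delta=\delta(A)\le1$ and let
$$
n=\Big\lceil(1+\eta)\,\frac b\delta\,\log\frac{1-\beta}\alpha\,\log K\Big\rceil .
$$
Obtain $\mu$ by mixing a maximizing allocation with the uniform one, giving the latter weight $1/\log K$. Put $B^2=\min(1,\delta K\log K)$. For every $a\in A$,
$$
\sum_j\mu_j\min(a_j^2,B^2)\ge(1-1/\log K)\,\delta,
$$
since any coordinate with $|a_j|>B$ contributes at least $\delta$ by itself. Moreover $n\delta\le\nu\le K^{1+o(1)}$, so $\nu\to\infty$ uniformly in $A$.

Run the trials with $p=2$, $g=0$ and $M=\nu/2$, and accept the null if $N_0\ge N_*$. The argument for (10) shows that the type I error tends to zero. By (7), the type II error is at most $e^{-N_*\pi}$, where
$$
N_*\pi\ge(1-o(1))(1-\varepsilon)\kappa(\varepsilon)\frac{n\delta}{b\log\nu}\ge(1+\eta/2)\log\frac{1-\beta}\alpha
$$
for small $\varepsilon$ and large $K$. We may also reject outright with probability $\beta-o(1)$ while keeping the type I error at most $\beta$. The type II error is then at most $\alpha$. ∎

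## 4. Lower bounds

**4.1. The one-way layout.** Fix $\delta>0$. For real $k\ge2$, let the means $a_j$ be independent. Each equals $\sqrt{k\delta}$ with probability $1/(2k)$, equals $-\sqrt{k\delta}$ with probability $1/(2k)$, and is zero otherwise. All these priors have mean square $\delta$. Let $Q_k$ be the resulting law of the data, and let $P_0$ be the law when $a=0$. We show that no design can be efficient against all values of $k$ at once.

**Lemma 4.** *For each $\eta\in(0,1)$ there are $\zeta\in(0,1/2)$ and $K_0$ such that the following hold for all $K\ge K_0$, all $n$ and all $\delta>0$.*

*(a) For any design and any event $E$ with $P_0(E)\ge\eta$, some $k\in[K^\zeta,K^{1-\zeta}]$ satisfies*
$$
\log\frac{P_0(E)}{Q_k(E)}\le(1+\eta)\frac{n\delta}{b\log K}+\eta .
$$

*(b) For any nonsequential design, some $k\in[K^\zeta,K^{1-\zeta}]$ satisfies $\mathrm{KL}(P_0,Q_k)\le(1+\eta)n\delta/\log^2K$.*

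*Proof.* Let $t_j$ be $\delta$ times the number of observations on treatment $j$, and let $x_j$ be $\sqrt\delta$ times their sum. Thus $\sum t_j=n\delta$. With $v=\sqrt k$ and $\ell_v(t,x)=\cosh(vx)e^{-v^2t/2}$, every design has
$$
\frac{dQ_k}{dP_0}=\prod_j\Big(1+\frac{\ell_v(t_j,x_j)-1}{v^2}\Big). \tag{12}
$$
Put $\chi(s)=s-\log(1+s)$, so that $0\le\chi(s)\le\min(|s|,s^2)$ for $s\ge-1/2$. Fix a small $\varepsilon>0$. We prove (a) in four steps.

*Step 1: a supermartingale.* Let $u$ be the even function that vanishes on $[-1,1]$ and satisfies
$$
u(y)=\frac{(y-1)^2}{2\varphi(1)}+\frac12\int_1^y\frac{(y-s)^2}{\varphi(s)}\,ds,\qquad y\ge1 .
$$
For $y>1$ we have $u'''=1/\varphi$. Hence $u(y)\sim1/(y^3\varphi(y))$ as $y\to\infty$, and $Eu(Z)<\infty$. The function $u+\frac12(u''-yu')$ has second derivative zero on $(1,\infty)$. At $y=1$ its right derivative is zero and its right limit is $1/(2\varphi(1))=1/b$. Therefore $U(t,x)=t\,u(x/\sqrt t)$ satisfies
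$$
U_t+\tfrac12U_{xx}=b^{-1}1\{|x|>\sqrt t\} \tag{13}
$$
off the curve $|x|=\sqrt t$.

Since $u'$ is locally Lipschitz, Itô's formula applies for $t>0$. Put $U(0,0)=0$. For a standard Brownian motion $W$ we have $U\ge0$ and $EU(t,W_t)=tEu(Z)\to0$ as $t\to0$. It follows that $U(t,W_t)-t/b$ is a supermartingale on $[0,\infty)$.

*Step 2: comparison with the likelihood ratio.* For $R\ge2$ let
$$
U_R(t,x)=2\int_0^\infty\ell_v\,1\{\ell_v>R\}\,v^{-3}\,dv=t\,U_R(1,y),\qquad y=|x|/\sqrt t .
$$
As $\ell_v(1,y)\le e^{y^2/2}$, this vanishes unless $y^2>2\log R$. Also $\ell_v(1,y)>2$ forces $v>1/y$, so
$$
U_R(1,y)\le e^{y^2/2}\int_{1/y}^\infty(1+e^{-2vy})e^{-(v-y)^2/2}v^{-3}\,dv\sim\frac1{y^3\varphi(y)}\qquad(y\to\infty).
$$
We may therefore fix $R$ so that $U_R\le(1+\varepsilon)U$ everywhere.

For $v_0\ge2$ define
$$
G(t,x)=-2\int_{v_0}^\infty\log\Big(1+\frac{\ell_v-1}{v^2}\Big)\frac{dv}v,\qquad
H(t,x)=2\int_{v_0}^\infty(\ell_v-1)\,v^{-3}\,dv .
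$$
Then $G+H=2\int_{v_0}^\infty\chi((\ell_v-1)/v^2)\,dv/v$. Use $\chi(s)\le|s|$ where $\ell_v>R$, and $\chi(s)\le s^2$ elsewhere. We have $|\ell_v-1|\le v^2(t+x^2)$ when $v^2(t+x^2)\le1$. Splitting the integral at that point gives
$$
G+H\le U_R+v_0^{-2}(1+R^2)(t+x^2).
$$
Directly from the definitions, $G\le2/v_0^2$ and $H\le U_R+R/v_0^2$. Put
$$
F=(U-H)+\varepsilon(U+t+x^2).
$$
These three inequalities show that, for a sufficiently large fixed $v_0$,
$$
G\le F\ \text{ everywhere},\qquad \sup G\le F(t,x)\ \text{ when }t+x^2=1. \tag{14}
$$

*Step 3: the total over all treatments.* We first check that $(U-H)_x$ is bounded on $\{t>0,\ t+x^2\le1\}$. By symmetry take $x\ge0$. We have
$$
H_x=2\int_{v_0}^\infty\sinh(vx)e^{-v^2t/2}v^{-2}\,dv .
$$
This is bounded for $x\le\sqrt t$, where $U_x=0$. For $y\ge1$ there are constants $c_0,c_1$ such that
$$
u'(y)=2\int_0^\infty(\cosh(vy)-1)e^{-v^2/2}v^{-2}\,dv+c_0+c_1y,
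$$
because both sides have second derivative $1/\varphi(y)$. Hence, for $x>\sqrt t$,
$$
U_x=2\int_0^\infty(\cosh(vx)-1)e^{-v^2t/2}v^{-2}\,dv+c_0\sqrt t+c_1x .
$$
The part of this integral with $v\le v_0$ is bounded. The rest differs from $H_x$ by at most $2/v_0$, since $|\cosh s-1-\sinh s|\le1$ for $s\ge0$. This proves the claim. Note also that $(U-H)(t,0)\to0$ as $t\to0$, and that $H_t+\frac12H_{xx}=0$.

Under $P_0$, interpolate the observations on each treatment by Brownian bridges. Each observation then advances one Brownian path by time $\delta$, with increments independent of the past. Let $(\bar t_j,\bar x_j)$ be the final point of path $j$ when it is frozen on first reaching $t+x^2=1$. By (12) and (14),
$$
\Gamma:=-\int_{v_0^2}^\infty\log\frac{dQ_k}{dP_0}\,\frac{dk}k=\sum_jG(t_j,x_j)\le\sum_jF(\bar t_j,\bar x_j).
$$
By (13) and Itô's formula, $\sum_j(U-H)(\bar t_j,\bar x_j)$ is at most $n\delta/b$ plus a stochastic integral. The integrand is bounded, so that integral has second moment at most $C_\varepsilon n\delta$. By Step 1, applied one observation at a time,
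$$
E_0\sum_j\big(U(\bar t_j,\bar x_j)+\bar t_j+\bar x_j^2\big)\le(b^{-1}+2)\,n\delta .
$$
Since $b^{-1}+2<5$, we obtain, with a new constant $C_\varepsilon$,
$$
E_0(\Gamma-n\delta/b)_+\le5\varepsilon n\delta+C_\varepsilon. \tag{15}
$$

*Step 4: choice of $k$.* Let $\Delta_k=\log(P_0(E)/Q_k(E))$. Jensen's inequality gives $\Delta_k\le E_0[-\log(dQ_k/dP_0)\mid E]$. Since $-\log(dQ_k/dP_0)\le K/(k-1)$, we may integrate in $k$ and exchange the integrals. By (15),
$$
\int_{v_0^2}^\infty\Delta_k\,\frac{dk}k\le\frac{n\delta}b+\frac{5\varepsilon n\delta+C_\varepsilon}\eta .
$$
We always have $\Delta_k\ge\log\eta$. For $k>K$ we use instead $Q_k(E)\le P_0(E)+K/k$, which gives $\Delta_k\ge-K/(\eta k)$. Consequently, once $K^\zeta\ge v_0^2$,
$$
(1-2\zeta)\log K\inf_{K^\zeta\le k\le K^{1-\zeta}}\Delta_k\le\frac{n\delta}b+\frac{5\varepsilon n\delta+C_\varepsilon+1}\eta+2\zeta\log(1/\eta)\log K .
$$
Taking $\varepsilon$ and $\zeta$ small, and then $K$ large, proves (a).

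For (b), condition on the design. The $t_j$ are then constants. By (12), a treatment with $t_j=t$ contributes $d(k)=E_0\chi((\ell_v-1)/k)$ to the divergence. Since $E_0\ell_v=1$, we always have $d(k)\le1/(k-1)$. Furthermore,
$$
E_0\ell_v^2=\cosh(kt),\qquad E_0\ell_v^{1+\varepsilon}\le e^{\varepsilon(1+\varepsilon)kt/2}.
$$
If $kt\le1$, the bound $\chi(s)\le s^2$ gives $d(k)\le t/k$. If $1<kt\le2(1-\varepsilon)\log k$, the bound $\chi(s)\le|s|^{1+\varepsilon}$ gives $d(k)\le2k^{-1-\varepsilon^3}\le2tk^{-\varepsilon^3}$. These two ranges contribute $o(t)$ to $\int_{K^\zeta}^\infty d(k)\log k\,dk/k$, uniformly in $t$.

The remaining $k$ form a half-line. Its endpoint $k_*\ge K^\zeta$ satisfies $(\log k_*)/k_*\le t/(2-2\varepsilon)$, and it contributes at most $(1+o(1))(\log k_*)/k_*$. Summing over the treatments,
$$
\int_{K^\zeta}^{K^{1-\zeta}}\mathrm{KL}(P_0,Q_k)\log k\,\frac{dk}k\le(1+o(1))\frac{n\delta}{2-2\varepsilon}.
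$$
The total weight on the left is $\frac12(1-2\zeta)\log^2K$, which proves (b). ∎

Lemma 4 concerns tests. Passing from a ball to a test through its diameter would lose a factor of two. The next lemma avoids this loss by showing that no choice of center helps.

**Lemma 5.** *Fix $\zeta\in(0,1/2)$. Let $K\to\infty$, $k\in[K^\zeta,K^{1-\zeta}]$ and $n\delta=O(\log^2K)$. For any design and any estimator $\hat a$, under the joint law of $a$ and the data,*
$$
K^{-1}\sum_j(\hat a_j-a_j)^2\ge(1-o_P(1))\,\delta .
$$

*Proof.* The likelihood factorizes, so the $a_j$ are independent given the data. Let $\pi_j$ be the posterior probability that $a_j\ne0$, and let $Q_k^{(j)}$ be the law of the data given $a_j\ne0$. Then $k\pi_j=dQ_k^{(j)}/dQ_k$.

Couple the two priors by replacing $a_j$ with an independent $\pm\sqrt{k\delta}$. This changes that mean by at most $2\sqrt{k\delta}$. Convexity and the chain rule give
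$$
E\chi(k\pi_j-1)=\mathrm{KL}(Q_k,Q_k^{(j)})\le2k\,Et_j .
$$
Since $\chi(s-1)\ge s/4$ for $s\ge4$, we have $\pi_j^2\le4\pi_j/k+4\chi(k\pi_j-1)/k$. Thus
$$
E\sum_j\pi_j^2\le4K/k^2+8n\delta=o(K/k).
$$
The sum $\sum\pi_j$ is the conditional mean of a binomial variable, so it has mean $K/k$ and variance at most $K/k$. Hence $\sum(\pi_j-\pi_j^2)=(1+o_P(1))K/k$.

We may assume $|\hat a_j|\le\sqrt{k\delta}$. Given the data, the variables $(\hat a_j-a_j)^2/(k\delta)$ are independent, lie in $[0,4]$, and have means at least $\pi_j-\pi_j^2$. As $K/k\to\infty$, the conditional Chebyshev inequality completes the proof. ∎

*Lower bound in Theorem 3.* The stated set $A$ has $\delta(A)=\delta$. Indeed, the uniform allocation gives $\delta$, and a vector with one nonzero coordinate $\sqrt{K\delta}$ shows that no allocation gives more.

Apply Lemma 4(a) to the acceptance event $E$, with $\eta<1-\beta$ and with $(1+\eta)\delta$ in place of $\delta$. For large $K$ the prior is supported in $[-1,1]^K$. By a binomial tail bound, it gives $A^c$ probability at most $\exp(-c_\eta K^\zeta)=o(\alpha)$. Thus $Q_k(E)\le(1+o(1))\alpha$, and
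$$
\log\frac{1-\beta}\alpha\le(1+\eta)^2\frac{n\delta}{b\log K}+\eta+o(1).
$$
The left side is bounded away from zero, and $\eta$ is arbitrary. ∎

**4.2. Functional ANOVA models.** Select $D$ variables from one generator, and divide their unit cube into $K$ congruent cubes. Fix a small $\eta>0$ and choose $\omega\in C_c^\infty((0,1)^D)$ with $0\le\omega\le1$ and $\int\omega^2\ge1-\eta$. Let $\omega_j$ be its rescaled copy on cube $j$, and put $h_a=\sum a_j\omega_j$. In both models,
$$
\|h_a\|_2^2\ge\frac{1-\eta}K\sum_ja_j^2,\qquad \|h_a\|_\Sigma^2\le CK^{2m/D}\,\frac1K\sum_ja_j^2 . \tag{16}
$$
The second bound follows by integration by parts when $m$ is an integer, and then by Hölder's inequality for other $m$.

Every regression experiment on $f_0+h_a$ can be simulated in the one-way layout. To answer a query at a point $x$ above cube $j$, take one observation $Y$ on treatment $j$ and return
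$$
f_0(x)+\omega_j(x)Y+\sqrt{1-\omega_j(x)^2}\,Z
$$
with a fresh $Z$. A nonsequential design remains nonsequential.

*Lower bounds in Theorem 1.* Take $K=\lfloor n^{(1-\eta)/(2m)}\rfloor^D$, so that $\log K\sim(1-\eta)\gamma\log n$. Put $r_n^2=\lambda\tau_n$ for part (a), and $r_n^2=\lambda\log^2n/n$ for part (b). Let $\delta=r_n^2/(1-2\eta)$ and $E=\{\rho\le r_n\}$.

Consider any sequence $k\in[K^\zeta,K^{1-\zeta}]$. By (16), the prior mean of $\|h_a\|_\Sigma^2$ is $O(n^{1-\eta}\delta)=o(1)$. Hence $f_0+h_a\in\Sigma$ with probability tending to one.

Project $\hat f-f_0$ onto the span of the $\omega_j$, and apply Lemma 5 to its coefficients. By (16), $\|\hat f-f_0-h_a\|_2>r_n$ with probability tending to one. Honesty therefore forces
$$
Q_k(E)\le\alpha+o(1). \tag{17}
$$

For (a), let $P^*=\limsup P_{f_0}(E)$. We may assume $P^*>0$ and take $\eta<P^*$. Along a subsequence attaining $P^*$, Lemma 4(a) and (17) give
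$$
\log\frac{P^*}\alpha\le\frac{(1+\eta)\lambda}{(1-2\eta)(1-\eta)}+\eta .
$$
Letting $\eta\to0$ gives $P^*\le\alpha e^\lambda$.

For (b), we have $P_{f_0}(E)\to1$. The data processing inequality and (17) give $\mathrm{KL}(P_0,Q_k)\ge\log(1/\alpha)-o(1)$. By Lemma 4(b),
$$
\log(1/\alpha)\le\frac{(1+\eta)\lambda}{(1-2\eta)(1-\eta)^2\gamma^2}.
$$
Again let $\eta\to0$. ∎

*Proof of Theorem 2(b).* For $p\le2$, let $h$ be the constant $\varepsilon/\sqrt n$. For $p>2$, take $K=\lfloor n^{1/(2m)}\rfloor^D$ and $h=\varepsilon\sqrt{K/n}\,\omega_j$, where cube $j$ receives at most $n/K$ observations on average under $f_0$. In both cases,
$$
\mathrm{KL}(P_{f_0},P_{f_0+h})\le\varepsilon^2/2,\qquad\|h\|_\Sigma\le C\varepsilon,\qquad\|h\|_p\asymp\varepsilon n^{-1/2+\gamma_p}.
$$
For small $\varepsilon$, the function $f_0+h$ lies in $\Sigma$. By honesty and Pinsker's inequality, the ball contains both $f_0$ and $f_0+h$ with $P_{f_0}$-probability at least $1-2\alpha-\varepsilon/2-o(1)$. On that event $2\rho\ge\|h\|_p$. Take $\varepsilon\le1-2\alpha$. ∎
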